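# A Short Route to Smoothness and Gradient Distributions Under Spatial Dirichlet Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Guindani and Gelfand (2006) studied the smoothness that a surface drawn from a spatial Dirichlet process (SDP) inherits from the base process, and identified the laws of its gradients. We give a short, self-contained proof of their results by writing the sampled surface as one randomly indexed atom of the stick-breaking series. Almost sure continuity is inherited for every base. For a centered Gaussian base, the setting of their model, continuous paths yield mean square continuity given the random measure, and continuously differentiable paths yield mean square differentiability. The gradient is then again a sample from a SDP, and no limit theorem for Dirichlet processes is needed to see this. For general bases the two mean square assertions are false as originally worded, even under stationarity and finite variance. We prove them under logarithmic moment conditions, and we give necessary and sufficient conditions for them at a fixed site.

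## 1 Introduction

A fitted spatial surface is often examined for its slopes as well as its level, for instance to learn how fast a pollutant falls off near a source. Such questions make sense only if the model produces smooth surfaces. Banerjee and Gelfand (2003) formalized the relevant mean square notions, and Banerjee et al. (2003) developed inference for gradients of Gaussian processes.

The spatial Dirichlet process (SDP) of Gelfand et al. (2005) replaces the Gaussian law of the surface by a random discrete law $G$, whose atoms are independent copies of a base process. Guindani and Gelfand (2006), henceforth GG, extended the smoothness theory to this model. Their main result, spread over five propositions and their Section 4, has three parts. A sampled surface is almost surely (a.s.) continuous exactly when the base is. Given $G$, it is mean square continuous, or differentiable, when the base has continuous, or continuously differentiable, paths. Finally, its finite differences and derivatives are themselves samples from SDPs. To reach the last part, GG prove a limit theorem for Dirichlet processes (DPs), using characteristic functions and the uniqueness of the solution of a distributional equation.

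We prove all three parts from one representation: the sampled surface is $\theta_J$, the atom with a random index $J$. Its derivative is then the derivative of that atom, so the law of the whole gradient process can be read off without taking a limit of random measures. The limit theorem is no longer needed, and it also follows from the continuity statement. The mean square statements reduce to the convergence of one series, which for a Gaussian base has finite expectation.

One qualification is necessary. GG introduce their model with a Gaussian base, and for such bases we prove their results with no added hypothesis. However, their Propositions 3 and 5 are worded for an arbitrary base, and in that generality they are false. The proof of their Proposition 3 passes from a.s. finiteness of a supremum to its integrability. We give a counterexample and determine the condition that is needed.

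The ingredients are classical. The random index appears in Sethuraman (1994), and Pitman (2018) treats weighted averages of atoms as conditional expectations. The mapping property of the DP is standard (see Ghosal and van der Vaart, 2017, ch. 4), and GG use it for finite differences. Dominated convergence over the atoms is also their device; we supply the dominating function. Lemma 1 is a weak form of the theorem of Fernique (1970), proved by his rotation argument. Lemma 2 is essentially the criterion of Feigin and Tweedie (1989) for Dirichlet means. Weak continuity of marginal laws goes back to MacEachern (2000) and Gelfand et al. (2005); see also Iturriaga et al. (2022). Convergence of DPs with their base measures was studied by Sethuraman and Tiwari (1982), and coupling DPs through common weights is a known technique (e.g., Nguyen, 2016). What we contribute is the shorter derivation, together with the counterexample and the exact conditions, which we have not seen elsewhere.

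Section 2 fixes definitions and the representation. Section 3 treats smoothness, with Propositions 1–5 numbered as in GG, and Section 4 derives the gradient laws. Section 5 contains the exact conditions and the counterexample, and Section 6 closes with a summary. Proofs not given in the text are in the Appendix.

## 2 A Review

### 2.1 Smoothness of Spatial Processes

Let $Y$ be a real random field on $D\subset\mathbb R^d$. It is *a.s. continuous* at a site, or on a set, if its path has that property with probability one.

DEFINITION *Suppose $E\,Y(s_0)^2<\infty$. The field is mean square continuous at $s_0$ if $E(Y(s)-Y(s_0))^2\to0$ as $s\to s_0$. It is mean square differentiable at $s_0$ if, for some square integrable vector $\nabla Y(s_0)$,*
$$E\big(Y(s)-Y(s_0)-(s-s_0)^T\nabla Y(s_0)\big)^2=o(\|s-s_0\|^2).\tag{1}$$

For a surface $f$, a unit vector $\mathbf u$ and $h>0$, the finite difference is $f_{\mathbf u,h}(s)=(f(s+h\mathbf u)-f(s))/h$. The directional derivative $D_{\mathbf u}Y(s)$ is the mean square limit of $Y_{\mathbf u,h}(s)$ as $h\to0$. Under (1) it exists for every $\mathbf u$ and equals $\mathbf u^T\nabla Y(s_0)$. Thus (1) implies the notion of differentiability used by GG.

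### 2.2 The Spatial Dirichlet Process

The base measure $G_0$ is a complete probability measure on a set $\Theta$ of real functions on $D$, with measurable evaluations. We write $\theta$ for a draw from it. In mean square statements we follow GG in taking $\theta(s)$ to have mean zero and finite variance. In particular, "Gaussian" means centered Gaussian. Stationarity is not assumed.

Fix $\nu>0$. On a product space take $\theta_1,\theta_2,\ldots$ i.i.d. from $G_0$ and, independently, $q_1,q_2,\ldots$ i.i.d. Beta$(1,\nu)$. Following Sethuraman (1994), $G\sim DP(\nu G_0)$ is defined by
$$G=\sum_{j\ge1}p_j\delta_{\theta_j},\qquad p_j=q_j\prod_{r<j}(1-q_r).\tag{2}$$
The weights are a.s. positive with sum one. When the atoms are surfaces, as here, $G$ is called a SDP.

Given the weights and atoms, choose $J=j$ with probability $p_j$. Then a sample from $G$ is
$$Y=\theta_J,\qquad\text{and}\qquad E[\varphi(Y)\mid G]=\sum_j p_j\varphi(\theta_j)\tag{3}$$
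for nonnegative or $G$-integrable $\varphi$. We write $Y|G$ for the field under this conditional law.

For any measurable map $T$ on $\Theta$ we have $T(Y)=T(\theta_J)$. The $T(\theta_j)$ are i.i.d. and independent of the weights, so the definition (2) gives
$$T(Y)\mid G\ \sim\ \sum_j p_j\delta_{T(\theta_j)}\ \sim\ DP(\nu\,G_0\circ T^{-1}).\tag{4}$$

## 3 Smoothness of Samples from a SDP

### 3.1 Almost Sure and Mean Square Continuity

Since $Y$ is one of countably many copies of $\theta$, it has every almost sure property of $\theta$.

PROPOSITION 1 *For any set $C$ of surfaces, $G(C)=1$ a.s. if and only if $G_0(C)=1$. In particular, $Y|G$ is a.s. continuous (at a site, or on a set) for almost every $G$ if and only if the base is.*

Let $G_s=\sum_jp_j\delta_{\theta_j(s)}$ be the law of $Y(s)$ given $G$.

PROPOSITION 2 *If the base is a.s. continuous at $s_0$, then with probability one $G_s\to G_{s_0}$ weakly as $s\to s_0$.*

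Weak convergence is the right mode here. Convergence on every Borel set, which appears in GG's proof, can fail. If $\theta(s)=s\xi$ on the line with $\xi$ standard normal, then $G_s(\{0\})$ is $0$ for $s\ne0$ and $1$ for $s=0$.

For mean square statements we need a measurable bound $M:\Theta\to[0,\infty]$ on the paths such that
$$\sum_j p_jM(\theta_j)^2<\infty\quad\text{a.s.}\tag{5}$$
The first lemma below is all that a Gaussian base requires. The second is used only for other bases.

LEMMA 1 *Let $G_0$ be Gaussian. Suppose that $M(\theta)=\sup_n|\ell_n(\theta)|<\infty$ a.s., where each $\ell_n$ is a finite linear combination of evaluations. Then $E\,M(\theta)^2<\infty$ and (5) holds.*

LEMMA 2 *For any base and any measurable $M\ge0$, (5) holds if $E\log^+M(\theta)<\infty$. Otherwise $\sup_jp_jM(\theta_j)^2=\infty$ a.s.*

PROPOSITION 3 *Let the base be a.s. continuous on a compact $K\subset D$. Suppose that it is Gaussian or, more generally, that $E\log^+\sup_K|\theta|<\infty$. Then, with probability one, the restriction of $Y|G$ to $K$ is mean square continuous at every site. If $E\log^+\sup_K|\theta|=\infty$, this conclusion fails with probability one.*

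The limit theorem of GG comes next. It concerns only one-site laws, so the $G_s$ in it need not come from a SDP. It is Proposition 2 applied to a base built from quantile functions.

PROPOSITION 4 *For $s\in D$ let $G_s\sim DP(\nu G_{0,s})$ and $Y(s)|G_s\sim G_s$. Let $g$ be real and measurable, and suppose that $G_{0,s}\circ g^{-1}$ converges weakly to a probability measure $H$ as $s\to s_0$. Then $(G_s\circ g^{-1},\,g(Y(s)))$ converges in distribution to $(\widetilde G,Z)$, where $\widetilde G\sim DP(\nu H)$ and $Z|\widetilde G\sim\widetilde G$.*

Measures here carry the weak topology. The integrability of $g$ assumed by GG is not required.

### 3.2 Mean Square Differentiability

The same reasoning applies with a Lipschitz constant as the bound. For a closed ball $B\subset D$ put
$$L_B(f)=\sup_{s,t\in B,\ s\ne t}\frac{|f(s)-f(t)|}{\|s-t\|}.$$

PROPOSITION 5 *Let the base be a.s. continuously differentiable on the interior $\dot K$ of a compact $K\subset D$. Suppose that it is Gaussian or, more generally, that $E\log^+L_B(\theta)<\infty$ for every closed ball $B\subset\dot K$. Then, with probability one, $Y|G$ is mean square differentiable at every site of $\dot K$, and $\nabla Y=\nabla\theta_J$.*

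By the mean value theorem, the moment condition holds whenever $E\log^+\sup_{\dot K}\|\nabla\theta\|<\infty$.

## 4 Distribution Theory for Gradients

The laws of the gradient processes are now instances of (4).

PROPOSITION 6 *(a) For every base, the process $Y_{\mathbf u,h}$ is a sample from a SDP with precision $\nu$ whose base is the law of $\theta_{\mathbf u,h}$.*

*(b) Under the hypotheses of Proposition 5, the processes $\nabla Y$ and $D_{\mathbf u}Y=\mathbf u^T\nabla Y$ on $\dot K$ are samples from SDPs with precision $\nu$ whose bases are the laws of $\nabla\theta$ and $D_{\mathbf u}\theta$.*

*(c) Suppose only that the base has a mean square directional derivative process $D_{\mathbf u}\theta$. Then $Y_{\mathbf u,h}(s)\to D_{\mathbf u}\theta_J(s)$ in unconditional mean square, and $D_{\mathbf u}\theta_J$ is a sample from a SDP with precision $\nu$ whose base is the law of $D_{\mathbf u}\theta$. At each $s$, it a.s. agrees with the mean square derivative given $G$ whenever the latter exists.*

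For (a), take $Tf=f_{\mathbf u,h}$ in (4). For (b), take $Tf=\nabla f$ or $Tf=\mathbf u^T\nabla f$. These maps are defined $G_0$-a.s. and are measurable as pointwise limits of finite differences. Proposition 5 identifies $T(Y)$ with the mean square derivative.

For (c), $D_{\mathbf u}\theta(s)$ is an $L^2(G_0)$ limit, hence a measurable function $T_s(\theta)$. The unconditional law of $Y$ is $G_0$, so $Y_{\mathbf u,h}(s)\to T_s(Y)$ in mean square, and (4) applies to $T=(T_s)_s$. Along some sequence $h_n\to0$ the convergence holds $G_0$-a.s., hence a.s. at every atom of $G$. Any limit in $L^2(G)$ must therefore equal $T_s$. ∎

Several maps can be combined into one $T$. Hence the surface, its differences and its derivatives are jointly a sample from a single DP, with the original weights. Moments follow from (3). For example, in case (b),
$$E[D_{\mathbf u}Y(s)\mid G]=\mathbf u^T m(s),\qquad m(s)=\sum_jp_j\nabla\theta_j(s),$$
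$$Cov(D_{\mathbf u}Y(s),D_{\mathbf u}Y(s')\mid G)=\mathbf u^T\Big\{\sum_jp_j\nabla\theta_j(s)\nabla\theta_j(s')^T-m(s)m(s')^T\Big\}\mathbf u .$$
The off-diagonal entries of this matrix must be kept in general. They are omitted in the last display of GG's Section 4.

## 5 Exact Conditions and a Counterexample

At a fixed site, Lemma 2 determines precisely which bases pass their smoothness on.

PROPOSITION 7 *Let $R_t$ be measurable functions on $\Theta$, indexed by small nonzero $t$ in a subset of a Euclidean space. Suppose that a.s. $R_t(\theta)$ is continuous in $t$ and tends to $0$ as $t\to0$. Put $M_r=\sup_{0<\|t\|\le r}|R_t|$. If $E\log^+M_r(\theta)<\infty$ for some $r>0$, then $E[R_t(Y)^2\mid G]\to0$ a.s. Otherwise its upper limit is a.s. infinite.*

For a continuous base, the choice $R_t(f)=f(s_0+t)-f(s_0)$ gives the exact condition for mean square continuity at $s_0$. For a continuously differentiable base, a mean square derivative given $G$ must be the pathwise one, because every atom has positive mass. So $R_h(f)=f_{\mathbf u,h}(s_0)-\mathbf u^T\nabla f(s_0)$ gives the exact condition for the existence of $D_{\mathbf u}Y(s_0)$, and
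$$R_t(f)=\big(f(s_0+t)-f(s_0)-t^T\nabla f(s_0)\big)/\|t\|$$
gives the one for (1).

These conditions can fail for a very regular base. Let $N$ be a positive integer valued variable with $E\log N=\infty$, let $U$ be uniform on $[0,1]$, and let $\varepsilon$ be a fair sign, all independent. On the line define
$$\theta(s)=\varepsilon N^{1/4}\cos^{2N}\big(\pi(s-U)\big).$$
This field is stationary with mean zero, and its paths are trigonometric polynomials. Its variance is finite, since $\binom{2m}{m}4^{-m}\le(\pi m)^{-1/2}$ gives
$$E\,\theta(s)^2=E\Big[N^{1/2}\binom{4N}{2N}4^{-2N}\Big]\le(2\pi)^{-1/2}.$$
It therefore meets the hypotheses of GG's Propositions 3 and 5 on every compact interval.

Now let $I$ be an interval of length $\delta\in(0,1]$. With probability $\delta$, independently of $N$, it contains a point of $U+\mathbb Z$, and then $\sup_I|\theta|=N^{1/4}$. Hence $E\log^+\sup_I|\theta|=\infty$, and Lemma 2 gives
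$$\sup_{s\in I}E[Y(s)^2\mid G]\ \ge\ \sup_jp_j\sup_I\theta_j^2=\infty\quad\text{a.s.}$$
This holds simultaneously for all $I$ with rational endpoints. Thus, with probability one, $Y|G$ is mean square continuous at no site, and so mean square differentiable at none. At any fixed site $E[Y(s_0)^2\mid G]$ is a.s. finite, so the failure lies in the increments.

## 6 Summary and Extensions

Writing a SDP sample as $\theta_J$ makes its path properties and gradient laws immediate, and leaves (5) as the only analytic point. A Gaussian base satisfies (5) for the bounds we need, while for other bases a logarithmic moment decides it.

For a Gaussian base, the smoothness proofs use only that the weights are positive, sum to one and are independent of the atoms. They therefore apply unchanged to Pitman–Yor and other such weights, and the gradient laws retain those weights. They do not cover models in which the selected atom varies with the site, such as that of Duan et al. (2007).

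## Appendix

*Proof of Lemma 1:* Let $X=(\ell_n(\theta))_n$, let $X'$ be an independent copy, and write $\|\cdot\|$ for the supremum norm and $\tau(t)=P(\|X\|>t)$. The Gaussian sequences $(X\pm X')/\sqrt2$ are again independent copies of $X$, as their covariances show. If $\|X\|>3t$ and $\|X'\|\le t$, both have norm greater than $t$. Hence
$$\tau(3t)\,(1-\tau(t))\le\tau(t)^2 .$$
Choose $a>0$ with $\tau(a)\le1/11$. Then $\tau(3t)\le\tau(t)/10$ for $t\ge a$, so $\tau(3^na)\le10^{-n}$ and
$$E\,M(\theta)^2\le a^2+a^2\sum_{n\ge0}9^{n+1}10^{-n}<\infty .$$
The weights are independent of the atoms and sum to one, so the series in (5) has expectation $E\,M(\theta)^2$. ∎

*Proof of Lemma 2:* We have $\log p_j=\log q_j+\sum_{r<j}\log(1-q_r)$, where $\log q_1$ is integrable and $E\log(1-q_1)=-1/\nu$. The strong law gives $p_j^{1/j}\to e^{-1/\nu}$ a.s. Also, for any $c>1$, the series $\sum_jP(M(\theta_j)>c^j)$ converges if and only if $E\log^+M(\theta)<\infty$.

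If this moment is finite, take $1<c^2<e^{1/\nu}$. By Borel–Cantelli, $M(\theta_j)\le c^j$ eventually, and the root test gives (5). If it is infinite, take $c^2>e^{1/\nu}$. By the second Borel–Cantelli lemma, $M(\theta_j)>c^j$ infinitely often, while $p_jc^{2j}\to\infty$. ∎

*Proof of Proposition 1:* The weights are positive, so $G(C)=1$ exactly when every $\theta_j$ lies in $C$. The $\theta_j$ are countably many copies of $\theta$, so this happens a.s. exactly when $G_0(C)=1$. ∎

*Proof of Proposition 2:* With probability one every $\theta_j$ is continuous at $s_0$. On this event, dominated convergence gives $\sum_jp_j\varphi(\theta_j(s))\to\sum_jp_j\varphi(\theta_j(s_0))$ for all bounded continuous $\varphi$. ∎

*Proof of Proposition 3:* Let $M(f)=\sup_K|f|$. For a continuous path this is finite and equals the supremum over a fixed countable dense subset of $K$. So (5) holds, by Lemma 1 or Lemma 2. Work on the event that (5) holds and all atoms are continuous on $K$. For every $s_0\in K$, $E[Y(s_0)^2\mid G]$ is then finite, and as $s\to s_0$ in $K$,
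$$E[(Y(s)-Y(s_0))^2\mid G]=\sum_jp_j(\theta_j(s)-\theta_j(s_0))^2\to0 ,$$
because the $j$th term tends to $0$ and is at most $4p_jM(\theta_j)^2$.

Conversely, mean square continuity on $K$ makes $E[Y(s)^2\mid G]$ continuous, hence bounded, on $K$. Its supremum is at least $\sup_jp_jM(\theta_j)^2$. By Lemma 2, this is a.s. infinite when $E\log^+M(\theta)=\infty$. ∎

*Proof of Proposition 4:* Let $F_s,F$ be the distribution functions of $G_{0,s}\circ g^{-1}$ and $H$, with quantile functions $Q_s,Q$. Recall that $Q_s(v)\to Q(v)$ at every continuity point $v$ of $Q$. Indeed, if $x<Q(v)<y$ are continuity points of $F$, then $F(x)<v<F(y)$. The same inequalities hold for $F_s$ when $s$ is near $s_0$, and they give $x<Q_s(v)\le y$.

With $U$ uniform on $(0,1)$, the base process $\theta(s)=Q_s(U)$ for $s\ne s_0$, $\theta(s_0)=Q(U)$, is therefore a.s. continuous at $s_0$. By Propositions 1 and 2, the pair $(\sum_jp_j\delta_{\theta_j(s)},\,\theta_J(s))$ converges a.s. to its value at $s_0$. By (4), this pair has the law of $(G_s\circ g^{-1},g(Y(s)))$ for $s\neq s_0$, and that of $(\widetilde G,Z)$ at $s_0$. ∎

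*Proof of Proposition 5:* Fix a closed ball $B\subset\dot K$. For a continuously differentiable path, $L_B$ is finite by the mean value theorem, and it is a supremum over a fixed countable set of pairs. So (5) holds with $M=L_B$, by Lemma 1 or Lemma 2. Since the base has finite variance, $E[Y(b)^2\mid G]<\infty$ a.s. at the center $b$ of $B$.

Work on the event that both facts hold and all atoms are continuously differentiable, and let $s_0$ be any interior point of $B$. We have $|\theta_j(s_0)-\theta_j(b)|\le\|s_0-b\|L_B(\theta_j)$ and $\|\nabla\theta_j(s_0)\|\le L_B(\theta_j)$, so $Y(s_0)$ and $\nabla\theta_J(s_0)$ are square integrable given $G$. For $s\in B\setminus\{s_0\}$, the remainder
$$r_j(s)=\frac{\theta_j(s)-\theta_j(s_0)-(s-s_0)^T\nabla\theta_j(s_0)}{\|s-s_0\|}$$
is at most $2L_B(\theta_j)$ in absolute value and tends to $0$ as $s\to s_0$. Dominated convergence gives $\sum_jp_jr_j(s)^2\to0$, which is (1) for $Y|G$. The interiors of countably many such balls cover $\dot K$. ∎

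*Proof of Proposition 7:* Continuity in $t$ makes $M_r$ measurable. If $E\log^+M_r(\theta)<\infty$, Lemma 2 and dominated convergence give $\sum_jp_jR_t(\theta_j)^2\to0$ a.s. Otherwise Lemma 2 gives, a.s. for all small rational $r$,
$$\sup_{0<\|t\|\le r}E[R_t(Y)^2\mid G]\ge\sup_jp_jM_r(\theta_j)^2=\infty .\qquad∎$$
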